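# How many distances can be indispensable for semidefinite Sensor Network Localization?

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite programming (SDP) relaxation of a connected sensor network is exact precisely when the network is uniquely localizable. We ask how many of the measured distances can be indispensable for this property. If a generic network with $N$ nodes has a unique realization in $\mathbb R^d$, it is known that at most $(d+1)N$ of its distances already determine that realization. We prove that the answer for the SDP is quadratic. For each fixed $d\ge1$, the largest number of distances in a generic uniquely localizable network from which none can be deleted is $t_{d+1}(N)-\Theta(N)$, where $t_{d+1}(N)=\frac{d}{2(d+1)}N^2-O(1)$ is the Turán number. The lower bound comes from strongly localizable networks, on an open set of positions, in which deleting any one sensor–sensor distance leaves the SDP unable to localize any sensor. The same bounds hold for generic minimally universally rigid frameworks.

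**Keywords** Sensor network localization · Semidefinite programming · Edge sparsification · Universal rigidity · Matrix completion

**Mathematics Subject Classification** 05C35 · 15A83 · 52C25 · 90C22

## 1 Introduction

In the *Sensor Network Localization* problem, the nodes of a graph are points of $\mathbb R^d$ and the lengths of its edges have been measured. Some nodes, the *anchors*, have known positions, and the task is to find the positions of the others, the *sensors*. Biswas and Ye [1] proposed an SDP relaxation of this problem. So and Ye [15] proved that, for connected networks, the relaxation is exact if and only if the network is *uniquely localizable*, meaning that the measurements admit no second solution in any dimension. They also introduced *strong localizability*, which is a dual certificate of exactness, and showed that the SDP recovers every strongly localizable subnetwork.

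Each measured distance is a constraint of the SDP, so one would like to discard as many as possible. In the familiar cases, almost all of them can be discarded. A generic trilateration network [6] needs only $d+1$ distances per sensor, and Zhu et al. [17] developed this idea into a sparsification procedure that preserves the localization properties of the input. Moreover, Garamvölgyi and Jordán [7] proved that a minimally globally rigid graph on $N\ge d+2$ vertices has at most $(d+1)N-\binom{d+2}2$ edges. Thus a generic network that has a unique realization in $\mathbb R^d$ can always be thinned to linear size without losing uniqueness. This raises the question of whether it can also be thinned without losing the exactness of the SDP.

### 1.1 Our contribution

We show that in general it cannot, and we determine the extent of the failure. Call a uniquely localizable network *minimal* if it loses this property whenever a distance is deleted. We prove that, for fixed $d$, the maximum number of distances in a generic minimal network with $N$ nodes is
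$$t_{d+1}(N)-\Theta(N),$$
where $t_r(N)$ is the largest number of edges in an $r$-partite graph on $N$ vertices (Theorem 3). In the plane, for instance, there are generic networks that are determined by at most $3N-6$ of their distances, while the SDP needs all of their $N^2/3-O(N)$ distances.

The lower bound rests on a stronger statement (Theorem 1). We construct strongly localizable networks of this density, with a number of anchors that depends only on $d$, in which the deletion of any one sensor–sensor distance gives the SDP a positive definite solution. The relaxation then passes from localizing every sensor to localizing none. These properties persist under small perturbations of all the nodes. They are worst-case results, and the graphs are not required to be unit disk graphs.

We should compare this with earlier work on the size of universally rigid frameworks, the anchor-free counterpart of uniquely localizable networks. Kelly and Micheletti [10] constructed generic examples with the fewest possible edges in dimensions two and three. Jordán and Nguyen [9] characterized the complete bipartite examples in general position on the line, and raised questions about edge counts on the line; see also [5]. We know of no earlier generic minimal example with a superlinear number of edges. In spirit, our networks resemble the dense colour-critical graphs of Toft [16].

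Our method also has antecedents. Links between positive semidefinite completion and universal rigidity are well established [11]. The successive minimizations in Sect. 4 are a form of facial reduction, which Connelly and Gortler [3] applied to universal rigidity. Proposition 6 adapts an idea from their work on complete bipartite frameworks [4].

### 1.2 Outline of the paper

Section 2 fixes the notation. In Sect. 3 we turn certain partial matrices into networks. In Sect. 4 we construct a dense partial matrix that has no positive semidefinite completion, but acquires one when almost any of its entries is erased. Section 5 combines these two steps. Section 6 proves the upper bound, and Sect. 7 derives the main theorem and compares it with the case of unique realizability. Section 8 lists some open questions.

## 2 Preliminaries

Throughout, $d\ge1$ is fixed, and implied constants may depend on $d$. We write $P\bullet Q=\operatorname{Trace}(P^{\mathrm T}Q)$ and $\|P\|^2=P\bullet P$. The $i$th unit vector is $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $(u;v)$ denotes $u$ stacked above $v$.

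A *network* has anchors $a_1,\dots,a_m\in\mathbb R^d$, sensors $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge1$, and a set of sensor–sensor and anchor–sensor edges. We put $N=m+n$ and $X=[x_1\ \cdots\ x_n]$. The network is *generic* if the coordinates of its $N$ nodes are algebraically independent over the rationals. A *realization* in $\mathbb R^h\supseteq\mathbb R^d$ is a placement of the sensors that preserves all edge lengths, the anchors being fixed. The network is *uniquely localizable* if the given placement is its only realization in $\mathbb R^h$ for every $h\ge d$.

The SDP relaxation asks for a matrix $Z\succeq0$ of order $d+n$, with leading block $I_d$, such that
$$
\begin{aligned}
(0;\mathbf e_i-\mathbf e_j)(0;\mathbf e_i-\mathbf e_j)^{\mathrm T}\bullet Z&=\|x_i-x_j\|^2,\\
(a_l;-\mathbf e_j)(a_l;-\mathbf e_j)^{\mathrm T}\bullet Z&=\|a_l-x_j\|^2
\end{aligned}\tag{1}
$$
for the edges of the two kinds. Its dual slack matrices are the positive semidefinite matrices of the form
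$$
U=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix}+\sum y_{ij}(0;\mathbf e_i-\mathbf e_j)(0;\mathbf e_i-\mathbf e_j)^{\mathrm T}+\sum z_{lj}(a_l;-\mathbf e_j)(a_l;-\mathbf e_j)^{\mathrm T},\tag{2}
$$
where the sums run over the edges. Such a matrix is optimal exactly when $U(I_d;X^{\mathrm T})=0$. The network is *strongly localizable* if some optimal $U$ has rank $n$. This implies unique localizability [15].

We also need some notation for matrix completion. Let $G=(V,E)$ be a graph with a real value $\mu_{ij}$ on each edge, and let subgraphs inherit these values. Define
$$
K(G)=\{Q\succeq0: Q_{ij}=\mu_{ij}\ \text{for all } ij\in E\},\qquad W(G)=\{\operatorname{diag}Q:Q\in K(G)\}.
$$
The set $W(G)$ is closed and convex, and it is stable under adding nonnegative vectors. Its interior consists of the diagonals of the positive definite members of $K(G)$.

A symmetric matrix $\Omega$ is *supported on* $G$ if $\Omega_{ij}=0$ for all distinct nonadjacent $i,j$. Separating an affine space from the positive definite cone gives the following standard fact.

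**(S)** *If $Q$ is symmetric, $Q_{ij}=\mu_{ij}$ on $E$, and $\operatorname{diag}Q\notin\operatorname{int}W(G)$, then $\Omega\bullet Q\le0$ for some nonzero $\Omega\succeq0$ supported on $G$.*

## 3 Matrix completion method

In this section all edge values are nonzero, and $w\in\mathbb R^V$ is a positive vector.

**Definition 1** *A model of $(G,\mu,w)$ in $\mathbb R^d$ consists of points $x_i\in\mathbb R^d$, nonconstant affine functions $\varphi_i$ on $\mathbb R^d$, and nonzero numbers $s_i$ such that*
$$
\varphi_i(x_i)=\frac{w_i}{s_i^2}\quad(i\in V),\qquad \varphi_i(x_j)=\varphi_j(x_i)=\frac{\mu_{ij}}{s_is_j}\quad(ij\in E).
$$
*A network of the model has the sensors $x_i$ and the sensor–sensor edges $E$. In addition, each sensor $i$ is joined to $d$ anchors that affinely span the hyperplane $\{\varphi_i=0\}$.*

Sensors with the same hyperplane may share their anchors. The localizability of such a network is governed by the completion problem.

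**Proposition 1** *Let $G$ be connected. The following hold for a network of a model of $(G,\mu,w)$, and for all sufficiently small perturbations of its nodes.*

1. *If $w\notin W(G)$, then the network is strongly localizable.*
2. *If $e\in E$ and $w\in\operatorname{int}W(G-e)$, then the relaxation of the network without $e$ has a positive definite solution.*

*Proof* Congruence by a nonsingular diagonal matrix preserves both hypotheses, so we may assume that all $s_i=1$.

For the first statement, we construct $\Omega\succ0$ supported on $G$ such that
$$\sum_{j\in V}\Omega_{ij}\varphi_i(x_j)=0\qquad(i\in V).\tag{3}$$
Let $t$ be the least number with $tw\in W(G)$. Then $t>1$, and $tw$ is a boundary point. Take $Q\in K(G)$ with diagonal $tw$. By (S), there is a nonzero $\Omega'\succeq0$ supported on $G$ with $\Omega'Q=0$. The diagonal entries of this equation say that
$$\Omega=\Omega'+(t-1)\operatorname{Diag}(\operatorname{diag}\Omega')$$
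satisfies (3). This matrix is positive definite on the nonempty set $S=\{i:\Omega'_{ii}>0\}$, and it vanishes outside $S\times S$.

If $S\ne V$, choose an edge $ij$ with $i\in S$ and $j\notin S$. The matrix $\Delta$ whose only nonzero entries are
$$\Delta_{ii}=1/w_i,\qquad\Delta_{jj}=1/w_j,\qquad\Delta_{ij}=\Delta_{ji}=-1/\mu_{ij}$$
also satisfies (3). For small $\epsilon>0$, the matrix $\Omega+\epsilon\Delta$ is positive definite on $S\cup\{j\}$, because its Schur complement at $j$ is $\epsilon/w_j-O(\epsilon^2)$. Repeating this step gives the required $\Omega$.

When the nodes are perturbed, the functions $\varphi_i$ can be varied continuously so that they still vanish at their anchors. A small change in the diagonal of $\Omega$ then restores (3) and keeps $\Omega\succ0$.

Now extend $\varphi_i$ to the linear functional on $\mathbb R^{d+1}$ that sends $(x;1)$ to $\varphi_i(x)$. Its kernel is spanned by the vectors $(a_l;1)$, where $a_l$ runs over the anchors joined to $i$. Hence (3) gives numbers $z_{li}$ with
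$$\sum_j\Omega_{ij}(x_j;1)=\sum_l z_{li}(a_l;1).$$
With $y_{ij}=-\Omega_{ij}$ and a suitable $\Lambda$, formula (2) yields $U=(-X;I_n)\,\Omega\,(-X;I_n)^{\mathrm T}$. This is an optimal slack matrix of rank $n$.

For the second statement, there is a matrix $Q\succ0$ with
$$Q_{ii}=\varphi_i(x_i)\quad(i\in V),\qquad 2Q_{ij}=\varphi_i(x_j)+\varphi_j(x_i)\quad(ij\in E\setminus\{e\}),$$
and this remains true after a small perturbation. Let $g_i$ be the gradient of $\varphi_i$. For small $\epsilon>0$, there are linearly independent vectors $\xi_i\in\mathbb R^n$ with
$$\xi_i^{\mathrm T}\xi_j=\epsilon Q_{ij}-\epsilon^2g_i^{\mathrm T}g_j/4.$$
Put $\delta_i=(-\epsilon g_i/2;\xi_i)$. Then $\delta_i^{\mathrm T}\delta_j=\epsilon Q_{ij}$, and for every $x\in\mathbb R^d\subset\mathbb R^{d+n}$ we have
$$\|\delta_i\|^2+2(x_i-x)^{\mathrm T}\delta_i=\epsilon\varphi_i(x).$$
Thus moving each $x_i$ to $x_i+\delta_i$ preserves the anchor–sensor lengths. It changes the squared length of an edge $ij\ne e$ by $\epsilon\varphi_i(x_j)+\epsilon\varphi_j(x_i)-2\epsilon Q_{ij}=0$. The Gram matrix of $\mathbf e_1,\dots,\mathbf e_d$ and the points $x_i+\delta_i$ is therefore a solution of the relaxation without $e$. It is positive definite because the $\xi_i$ are independent. □

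Next, we describe a class of partial matrices that have models with few anchors.

**Definition 2** *The pair $(G,\mu)$ is admissible if some of its vertices are given colours from $\{0,\dots,d\}$ so that:*

1. *every edge with two coloured ends has value $1$, and its ends have different colours;*
2. *every uncoloured vertex has degree two and lies on a path of length three whose inner vertices are uncoloured and whose two distinct ends have colour $0$.*

**Proposition 2** *Let $(G,\mu)$ be admissible. For every positive $w$ outside a proper algebraic subset of $\mathbb R^V$, there is a model of $(G,\mu,w)$ in $\mathbb R^d$ in which vertices of the same colour have the same hyperplane.*

*Proof* We first find vectors $P_i\in\mathbb R^{d+1}$ and linear functionals $h_i$ with
$$h_i(P_i)=w_i\quad(i\in V),\qquad h_i(P_j)=h_j(P_i)=\mu_{ij}\quad(ij\in E).\tag{4}$$
Index the coordinates by $0,\dots,d$. For a vertex $i$ of colour $\alpha$, let $h_i$ be the $\alpha$th coordinate and let $P_i=\mathbf 1+(w_i-1)\mathbf e_\alpha$. This satisfies all the equations that involve only coloured vertices.

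Consider a path as in Definition 2. Label its vertices $0,1,2,3$ and its edge values $\mu_1,\mu_2,\mu_3$, in order. In the plane with basis $\mathbf e_0,\mathbf 1-\mathbf e_0$, we have $P_0=(w_0,1)$ and $P_3=(w_3,1)$, and $h_0=h_3$ is the first coordinate. Put $P_1=(\mu_1,\xi)$ and $P_2=(\mu_3,\eta)$, where $\xi,\eta$ solve
$$
\det\begin{pmatrix}w_0&1&\mu_1\\ \mu_1&\xi&w_1\\ \mu_3&\eta&\mu_2\end{pmatrix}=0,\qquad
\det\begin{pmatrix}\mu_1&\xi&\mu_2\\ \mu_3&\eta&w_2\\ w_3&1&\mu_3\end{pmatrix}=0.\tag{5}
$$
This is a linear system in $\xi,\eta$. Its determinant is the nonzero polynomial
$$(w_0\mu_2-\mu_1\mu_3)(\mu_1\mu_3-\mu_2w_3)+(w_0w_1-\mu_1^2)(w_2w_3-\mu_3^2).$$
We exclude the zeros of this polynomial, and also those of $\mu_1\mu_2-\mu_3w_1$, $\mu_1w_2-\mu_2\mu_3$ and $w_0-w_3$.

The vectors $P_1,P_2$ are then independent. Indeed, otherwise $P_2=(\mu_3/\mu_1)P_1$, and (5) makes both $P_0$ and $P_3$ parallel to $P_1$, which forces $w_0=w_3$. We may therefore choose functionals with
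$$h_1(P_1)=w_1,\qquad h_1(P_2)=h_2(P_1)=\mu_2,\qquad h_2(P_2)=w_2.$$
By (5), they satisfy $h_1(P_0)=\mu_1$ and $h_2(P_3)=\mu_3$. Different paths have disjoint interiors, so (4) can be satisfied on all of them.

Finally, choose a linear functional $\ell$ that vanishes at no $P_i$ and is proportional to no $h_i$. Identify $\{\ell=1\}$ with $\mathbb R^d$. Put $s_i=\ell(P_i)$ and $x_i=P_i/s_i$, and let $\varphi_i$ be the restriction of $h_i/s_i$. □

## 4 Analysis of a dense completion problem

We now seek a dense admissible pair $(G,\mu)$ and a vector $w$ that lies outside $W(G)$ but inside $W(G-e)$ for almost all edges $e$.

### 4.1 A criterion for indispensable entries

Let $\mathcal N(i)$ be the set of neighbours of $i$ in $G$. If the principal submatrix of $Q$ on $\mathcal N(i)$ is nonsingular, define the numbers $\kappa_{ij}(Q)$, $j\in\mathcal N(i)$, by
$$\sum_{j\in\mathcal N(i)}\kappa_{ij}(Q)\,Q_{jl}=Q_{il}\qquad(l\in\mathcal N(i)).$$
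If $Q$ is the Gram matrix of vectors $q_j$, these are the coefficients of the projection of $q_i$ onto the span of its neighbours.

**Proposition 3** *Let $B\subseteq V$, and let $F\subseteq E$ be such that $(B,F)$ is a connected graph. Suppose that $Q^0\in K(G)$ has the following properties.*

1. *It is the only matrix that remains after a finite sequence of linear functions of the diagonal is minimized successively over $K(G)$.*
2. *Its principal submatrix on $\mathcal N(i)$ is nonsingular for every $i\in B$.*
3. *For every $ij\in F$, at least one of $\kappa_{ij}(Q^0)$ and $\kappa_{ji}(Q^0)$ is nonzero.*

*Then there is a nonempty open set of vectors $w$ such that $w\notin W(G)$ and $w\in\operatorname{int}W(G-e)$ for all $e\in F$.*

*Proof* By property 1, the vector $w^0=\operatorname{diag}Q^0$ is an extreme point of $W(G)$, and $Q^0$ is the only member of $K(G)$ with this diagonal. Straszewicz's theorem states that every extreme point of a closed convex set is a limit of exposed points [13, Theorem 18.6]. Members of $K(G)$ whose diagonals tend to $w^0$ are bounded, and so they tend to $Q^0$. Hence there is a matrix $Q\in K(G)$ that still has properties 2 and 3, and whose diagonal $w^*$ is the unique minimizer of some linear function $D^{\mathrm T}w$ on $W(G)$.

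Since $w^*+\mathbf e_i\in W(G)$, every $D_i$ is positive. The set $K(G)$ contains positive definite matrices, so SDP duality gives $\Omega^*\succeq0$ supported on $G$ with $\operatorname{diag}\Omega^*=D$ and $\Omega^*Q=0$.

Every $\Omega$ supported on $G$ with $\Omega Q=0$ satisfies
$$\Omega_{ij}=-\Omega_{ii}\,\kappa_{ij}(Q)\qquad(i\in B,\ j\in\mathcal N(i)).\tag{6}$$
Applying this to the symmetric matrix $\Omega^*$, we see that $\kappa_{ij}(Q)$ and $\kappa_{ji}(Q)$ are *both* nonzero for every $ij\in F$. Thus, for any $\Omega$ as in (6) and any $ij\in F$, the entries $\Omega_{ii},\Omega_{ij},\Omega_{jj}$ are all zero or all nonzero. By connectivity, we obtain:

$(*)$ If $e\in F$, and $\Omega$ is supported on $G-e$ and satisfies $\Omega Q=0$, then $\Omega_{ii}=0$ for all $i\in B$.

Let $v_i=-1$ on $B$ and $v_i=\eta$ elsewhere, where $\eta>0$ is so small that $D^{\mathrm T}v<0$. Then $w^*+tv\notin W(G)$ for all $t>0$. We claim that, for each $e\in F$, we have $w^*+tv\in\operatorname{int}W(G-e)$ for all small $t>0$.

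If not, (S) gives numbers $t_\nu\downarrow0$ and matrices $\Omega^\nu\succeq0$ of trace one, supported on $G-e$, such that
$$\Omega^\nu\bullet Q+t_\nu\,v^{\mathrm T}\operatorname{diag}\Omega^\nu\le0.$$
The first term is nonnegative. Hence a limit point $\Omega$ satisfies $\Omega Q=0$ and $v^{\mathrm T}\operatorname{diag}\Omega\le0$. However, $(*)$ gives $v^{\mathrm T}\operatorname{diag}\Omega=\eta>0$. This proves the claim. The required conditions on $w$ are open, so the proposition follows. □

### 4.2 The construction

We define $G$ together with vectors $q_i$. We then let $Q^0$ be their Gram matrix and set $\mu_{ij}=q_i^{\mathrm T}q_j$ on the edges. The graph consists of a large *core* and a *hub* whose size depends only on $d$. The core is built from the matrix
$$
J=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},
$$
which satisfies $J^{\mathrm T}=J^{-1}=-J$ and has no zero entry off the diagonal.

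**The core.** Fix $k\ge3$. The core $B$ consists of the triples $(\alpha,c,s)$ with $0\le\alpha\le d$, $1\le c\le k$ and $1\le s\le4$. Such a vertex has *colour* $\alpha$, *cell* $c$ and *type* $(\alpha,s)$. For $\beta\ge1$, we call $(0,c,s)$ and $(\beta,c,s)$ *partners*. Two core vertices are adjacent if they have different colours and are not partners.

Let $F$ be the set of core edges that join different cells. Then $(B,F)$ is connected, and
$$|B|=4(d+1)k,\qquad |F|=8d(d+1)k(k-1).\tag{7}$$

Let $\Gamma$ be the symmetric matrix, indexed by the types, with
$$\Gamma_{(0,s),(\beta,t)}=1+(I+J)_{st}\qquad(\beta\ge1),$$
with all other off-diagonal entries equal to $1$, and with a diagonal large enough to make $\Gamma\succ0$. All its entries are nonzero. Let the vectors $\pi_\tau$ form a basis, with Gram matrix $\Gamma$, of a Euclidean space $H_0$. We work in the orthogonal sum
$$H=H_0\oplus H_1\oplus\dots\oplus H_d,\qquad H_\beta=\mathbb R^{4k}\quad(\beta\ge1).$$

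Put $\varepsilon_b=(-1)^b$. Define block upper triangular matrices $L$ and $R$, each consisting of $k\times k$ blocks of order four, by
$$L_{cc}=I,\quad R_{cc}=J,\qquad L_{bc}=I+\varepsilon_bJ,\quad R_{bc}=J+\varepsilon_bI\quad(b<c).$$
For $\beta\ge1$, let $\Theta_\beta$ be block diagonal with blocks $\theta_{\beta c}I$. The positive numbers $\theta_{\beta c}$ will be chosen below.

The vector of a core vertex of type $\tau$ has component $\pi_\tau$ in $H_0$. Its other components are as follows.

- For $\beta\ge1$, the vertex $(\beta,c,s)$ has column $(c,s)$ of $\Theta_\beta^{-1}L$ in $H_\beta$, and zero in the remaining summands.
- The vertex $(0,c,s)$ has column $(c,s)$ of $\Theta_\beta R$ in $H_\beta$, for every $\beta\ge1$.

Since $(J+\varepsilon_lI)^{\mathrm T}(I+\varepsilon_lJ)=2\varepsilon_lI$ and $\sum_{l<b}2\varepsilon_l=-1-\varepsilon_b$, block multiplication gives
$$(R^{\mathrm T}L)_{bc}=-I-J\quad(b\ne c),\qquad (R^{\mathrm T}L)_{cc}=-I-J-\varepsilon_cI.$$
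Adding the contribution of $H_0$, we see that every core edge has value $1$.

**The hub.** For each type $\sigma$ we take a tree with root $r_\sigma$. For each type $\tau$, including $\tau=\sigma$, this tree has two branches, namely the paths
$$r_\sigma,\ \circ,\ \circ,\ u_{\sigma\tau}\qquad\text{and}\qquad r_\sigma,\ \circ,\ \circ,\ u'_{\sigma\tau},\ v_{\sigma\tau},$$
where each $\circ$ is a new vertex. The colours and vectors are:

| vertex | $r_\sigma$ | $\circ$ | $u_{\sigma\tau}$ | $u'_{\sigma\tau}$ | $v_{\sigma\tau}$ |
|---|---|---|---|---|---|
| colour | $0$ | none | $0$ | $0$ | $1$ |
| vector | $\pi_\sigma$ | $\pi_\sigma$ | $\pi_\sigma/\Gamma_{\sigma\tau}$ | $\Gamma_{\sigma\tau}\pi_\sigma/\Gamma_{\sigma\sigma}$ | $\pi_\sigma/\Gamma_{\sigma\tau}$ |

For $\sigma\ne\tau$, we join $v_{\sigma\tau}$ to $r_\tau$. A core vertex of type $\tau$ is joined, for every $\sigma$, to $v_{\sigma\tau}$ if its colour is $0$, and to $u_{\sigma\tau}$ otherwise. All these edges have value $1$, as do the edges $u'_{\sigma\tau}v_{\sigma\tau}$. The remaining tree edges have nonzero values. Thus $(G,\mu)$ is admissible.

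**Proposition 4** *For a suitable choice of the $\theta_{\beta c}$, the matrix $Q^0$ has properties 2 and 3 of Proposition 3.*

*Proof* Let $M_\alpha$ be the matrix whose columns are the core vectors of colour $\alpha$, with their $H_0$-components removed. Put $T_\beta=L^{-1}\Theta_\beta^2R$. Then
$$
M_0=\sum_{\beta\ge1}M_\beta T_\beta,\qquad
M_\beta=M_0T_\beta^{-1}-\sum_{\gamma\ge1,\ \gamma\ne\beta}M_\gamma T_\gamma T_\beta^{-1}.\tag{8}
$$
The columns of $M_1,\dots,M_d$ form a basis of $H_1\oplus\dots\oplus H_d$. By (8), so do the columns of any $d$ of the matrices $M_\alpha$. The hub neighbours of a core vertex $i$ give a basis of $H_0$. Together with all core vertices whose colour differs from that of $i$, they therefore give a basis of $H$. This basis consists of the neighbours and the partners of $i$, which proves property 2.

Expand $q_i$ in this basis. The coefficients of the core vertices are given by (8). The diagonal blocks of $T_\beta$ and $T_\beta^{-1}$ are multiples of $J$, so the coefficients of the partners vanish. Hence the remaining coefficients are the $\kappa_{ij}(Q^0)$.

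It now suffices to arrange that, for $b<c$, no entry vanishes in block $(b,c)$ of the matrices
$$L^{-1}\Theta_\beta^2R,\qquad R^{-1}\Theta_\beta^{-2}L,\qquad L^{-1}\Theta_\gamma^2\Theta_\beta^{-2}L\quad(\gamma\ne\beta),$$
which are $T_\beta$, $T_\beta^{-1}$ and $T_\gamma T_\beta^{-1}$. These blocks are Laurent polynomials in the parameters. The coefficients of the monomials $\theta_{\beta b}^2$, $\theta_{\beta b}^{-2}$ and $\theta_{\gamma b}^2\theta_{\beta b}^{-2}$ in them are, respectively,
$$J+\varepsilon_bI,\qquad\varepsilon_bI-J,\qquad I+\varepsilon_bJ.$$
None of these matrices has a zero entry. Thus generic positive parameters have the required property. □

**Proposition 5** *The matrix $Q^0$ has property 1 of Proposition 3.*

*Proof* We use one linear function for the hub, and then one for each cell in increasing order. We show that $Q^0$ attains each minimum, and that every minimizer agrees with $Q^0$ on the vertices treated so far. Write a competing $Q\in K(G)$ as the Gram matrix of vectors $q'_i$.

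For a vertex $i$ in the tree of $\sigma$, write $q_i=\lambda_i\pi_\sigma$. Since the edge values are prescribed, the sum
$$\sum_{\text{tree edges }ij}\|q'_i/\lambda_i-q'_j/\lambda_j\|^2$$
is a linear function of $\operatorname{diag}Q$ plus a constant. It vanishes at $Q^0$. Hence at every minimizer we have $q'_i=\lambda_i\pi'_\sigma$ throughout the tree of $\sigma$, for some vector $\pi'_\sigma$. Any edge of this tree gives $\|\pi'_\sigma\|^2=\Gamma_{\sigma\sigma}$, and the edge $v_{\sigma\tau}r_\tau$ gives $(\pi'_\sigma)^{\mathrm T}\pi'_\tau=\Gamma_{\sigma\tau}$. Thus $Q$ agrees with $Q^0$ on the hub.

Suppose that $Q$ agrees with $Q^0$ on the hub together with the cells before $c$. We may assume that $q'_i=q_i$ for these earlier vertices. Let $S$ be the span of their vectors. By triangularity, the basis argument in Proposition 4 applies to the first $c-1$ cells. It shows that the earlier neighbours of any vertex $i$ of cell $c$ span $S$. The edge values therefore force $q'_i$ and $q_i$ to have the same projection onto $S$.

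Let the four columns of $Y_\alpha$ be the components orthogonal to $S$ of the vectors $q'_{(\alpha,c,s)}$, and abbreviate $\theta_\beta=\theta_{\beta c}$. The edges inside cell $c$ give, for distinct $\beta,\gamma\ge1$,
$$Y_\beta^{\mathrm T}Y_\gamma=0,\qquad Y_0^{\mathrm T}Y_\beta=J^{\mathrm T}+\Delta_\beta.\tag{9}$$
Here $\Delta_\beta$ is an unknown diagonal matrix that accounts for the partners. Since $\operatorname{Trace}(\Delta_\beta J)=0$, we obtain
$$
\Big\|Y_0-\sum_{\beta\ge1}\theta_\beta^2Y_\beta J\Big\|^2=\|Y_0\|^2+\sum_{\beta\ge1}\theta_\beta^4\|Y_\beta\|^2-8\sum_{\beta\ge1}\theta_\beta^2.
$$
The right side is a linear function of $\operatorname{diag}Q$ plus a constant, and we minimize it next. The left side vanishes at $Q^0$, so every minimizer satisfies $Y_0=\sum_{\beta\ge1}\theta_\beta^2Y_\beta J$. Substituting this into (9) gives
$$\theta_\beta^2\,Y_\beta^{\mathrm T}Y_\beta=I+J\Delta_\beta.$$
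The left side is symmetric, and $J_{st}=-J_{ts}\ne0$ for $s\ne t$. Hence $(\Delta_\beta)_{ss}+(\Delta_\beta)_{tt}=0$ for all $s\ne t$, which forces $\Delta_\beta=0$. All the products $Y_\alpha^{\mathrm T}Y_{\alpha'}$ are now determined, and the induction is complete. □

## 5 Dense strongly localizable networks

**Theorem 1** *For every $d\ge1$ there is a constant $C$ with the following property. For every $k\ge3$, there is a network graph with at most $C$ anchors, at most $4(d+1)k+C$ sensors, and at least $8d(d+1)k(k-1)$ sensor–sensor edges such that, for a nonempty open set of positions of its nodes in $\mathbb R^d$:*

1. *the network is strongly localizable;*
2. *after any one sensor–sensor edge is deleted, the relaxation (1) has a positive definite solution.*

*Proof* Take $(G,\mu)$ from Sect. 4.2. By Propositions 3–5, there is a nonempty open set of vectors $w$ with $w\notin W(G)$ and $w\in\operatorname{int}W(G-e)$ for all $e\in F$. Such vectors are positive. The boundary of a closed convex set is nowhere dense. We may therefore choose $w$ outside the exceptional set of Proposition 2, and outside the boundary of $W(G')$ for every spanning subgraph $G'$ of $G$.

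Let $G^*$ be an edge-minimal spanning subgraph with $w\notin W(G^*)$. It contains $F$, since otherwise $W(G^*)\supseteq W(G-e)$ for some $e\in F$. By minimality and the choice of $w$, we have $w\in\operatorname{int}W(G^*-e)$ for *every* edge $e$ of $G^*$.

A partial matrix has a positive semidefinite completion exactly when its restriction to each connected component has one. Hence, by minimality, only one component of $G^*$ has edges. Discard the isolated vertices, restrict the model from Proposition 2 to the remaining graph, and apply Proposition 1.

We need $d$ anchors for each colour and $d$ for each uncoloured vertex. Their number is bounded in terms of $d$, as is the size of the hub. The counts now follow from (7). □

Write the positive definite solution in the second statement as $\left(\begin{smallmatrix}I_d&X'\\X'^{\mathrm T}&Y\end{smallmatrix}\right)$. Then $Y-X'^{\mathrm T}X'\succ0$, so the relaxation localizes no sensor. By [15, Theorem 4], no strongly localizable subnetwork survives the deletion.

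## 6 Connections to rigidity theory

We now show that no greater density is possible. A framework $(G,p)$ in $\mathbb R^d$ is *universally rigid* if every framework of $G$ with the same edge lengths, in any dimension, is congruent to it. It is *minimally* universally rigid if the deletion of any edge destroys this property. Put $P_i=(p_i;1)$. A *stress matrix* is a symmetric matrix $\Omega$ supported on $G$ with $\sum_j\Omega_{ij}P_j=0$ for all $i$. We use three known facts.

**(T)** Adding a vertex joined to $d+1$ affinely independent vertices of a universally rigid framework in $\mathbb R^d$ preserves universal rigidity. This is the usual trilateration step.

**(R)** A generic framework in $\mathbb R^d$ on $N\ge d+2$ vertices is universally rigid if and only if it has a positive semidefinite stress matrix of rank $N-d-1$ (Connelly [2]; Gortler and Thurston [8]). The rank condition says that the kernel consists of the affine functions of $p$.

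**(E)** Let $K^+$ be a graph of chromatic number $r+1\ge3$ with an edge whose deletion lowers the chromatic number. There is a constant $C$ such that, for large $N$, every graph on $N$ vertices with no copy of $K^+$ and more than $t_r(N)-N/r+C$ edges is $r$-partite (Simonovits [14, p. 282]; see also [12, Sect. 1]).

**Proposition 6** *Let $(G,p)$ be a generic minimally universally rigid framework in $\mathbb R^d$. Let $T$ be a set of pairwise nonadjacent vertices that all have the same neighbourhood, of size at least $d+2$. Then $|T|\le\binom{d+2}2$.*

*Proof* Suppose that $T$ is larger. Write the stress matrix $\Omega$ from (R) as the Gram matrix of vectors $y_i$, so that $\sum_iy_iP_i^{\mathrm T}=0$. The vectors $y_i$ with $i\in T$ are pairwise orthogonal. They are also nonzero, since $\mathbf e_i$ is not an affine function of $p$. Let $\mathcal Y$ be their span, and put $M=\sum_{i\in T}y_iP_i^{\mathrm T}$. Carathéodory's theorem for cones gives
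$$M^{\mathrm T}M=\sum_{i\in T}\|y_i\|^2P_iP_i^{\mathrm T}=\sum_{i\in T'}\lambda_iP_iP_i^{\mathrm T},$$
where $\lambda_i>0$, $T'\subset T$ and $|T'|\le\binom{d+2}2<|T|$.

Choose pairwise orthogonal vectors $y'_i\in\mathcal Y$, $i\in T'$, with $\|y'_i\|^2=\lambda_i$. The matrix $M'=\sum_{i\in T'}y'_iP_i^{\mathrm T}$ satisfies $M'^{\mathrm T}M'=M^{\mathrm T}M$. After applying an orthogonal transformation of $\mathcal Y$ to the $y'_i$, we may therefore assume that $M'=M$.

Let $G'$ be $G$ with $T\setminus T'$ removed, and let $\Omega'$ be the Gram matrix of the $y'_i$ $(i\in T')$ and the $y_j$ $(j\notin T)$. If $j\notin T$ is not adjacent to $T$, then $y_j\perp\mathcal Y$. Thus $\Omega'$ is a positive semidefinite stress matrix of $(G',p)$.

Suppose that $\Omega'z=0$, that is,
$$\sum_{i\in T'}z_iy'_i+\sum_{j\notin T}z_jy_j=0.$$
The first sum is a combination of the $y_i$ with $i\in T$. Hence $z$ agrees outside $T$ with a vector in $\ker\Omega$, that is, with an affine function of $p$. Subtracting this function leaves a vector in $\ker\Omega'$ that is supported on $T'$. This vector is zero because the $y'_i$ are independent.

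By (R), the framework $(G',p)$ is universally rigid. A vertex of $T\setminus T'$ has at least $d+2$ neighbours in $G'$, so by (T) one of its edges can be deleted from $G$. This contradicts minimality. □

**Theorem 2** *A generic minimally universally rigid framework in $\mathbb R^d$ on $N$ vertices has at most $t_{d+1}(N)-N/(d+1)+O(1)$ edges.*

*Proof* Let $K^+$ be the complete $(d+1)$-partite graph with three vertices in each class, together with one edge $uv$ inside the first class. Its chromatic number is $d+2$, and this drops when $uv$ is deleted.

We claim that $G$ contains no copy of $K^+$. In such a copy, $u$, $v$ and one vertex from each of the other classes form a clique. By (T), we can add the remaining vertices of those classes and keep universal rigidity. The last vertex of the first class has $3d\ge d+2$ neighbours in the resulting framework. By (T) again, the length of one of its edges is implied by the other lengths, contrary to minimality.

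Choose a constant $C$ that is valid in (E) and satisfies $2C>(d+1)\binom{d+2}2$. Suppose that $N$ is large and that $G$ has more than $t_{d+1}(N)-N/(d+1)+C$ edges. Then $G$ is $(d+1)$-partite, and fewer than $N/2-C$ pairs of vertices from different classes are nonadjacent. Hence more than $2C$ vertices are adjacent to everything outside their own class. More than $\binom{d+2}2$ of them lie in one class. At least $d+2$ vertices lie outside that class, since otherwise $G$ would have at most $(d+1)N$ edges. This contradicts Proposition 6. □

## 7 A comparison of notions

We can now answer the question of Sect. 1.

**Theorem 3** *Fix $d\ge1$. The maximum number of edges in a generic minimal uniquely localizable network with $N$ nodes in $\mathbb R^d$ lies between*
$$t_{d+1}(N)-O(N)\qquad\text{and}\qquad t_{d+1}(N)-\frac N{d+1}+O(1).$$
*The lower bound holds even for networks with exactly $d+1$ anchors. The same two bounds hold for the maximum number of edges in a generic minimally universally rigid framework on $N$ vertices in $\mathbb R^d$.*

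*Proof* A generic uniquely localizable network has at least $d+1$ anchors, since otherwise a reflection gives a second realization. A generic network with at least $d+1$ anchors is uniquely localizable exactly when the framework obtained by joining all pairs of anchors is universally rigid. Indeed, any framework with the same edge lengths can be moved so that its anchors are in their given positions, and an isometry that fixes the anchors fixes $\mathbb R^d$ pointwise.

If the network is minimal, none of its own edges can be deleted from this framework. Deleting anchor–anchor edges for as long as possible therefore gives a minimally universally rigid framework that contains all the edges of the network. Thus the maximum for networks is at most the maximum for frameworks, and Theorem 2 bounds both from above.

For the lower bound, let $N$ be large, and take the largest $k$ with $4(d+1)k+2C\le N$, where $C$ is the constant of Theorem 1. Take the network of that theorem at a generic point of its open set, and add generic isolated anchors until there are $N$ nodes. Keep $d+1$ of the anchors. Turn every other anchor into a sensor joined to those $d+1$. The new sensors stay fixed in every realization, so the network is uniquely localizable, and each original sensor–sensor edge remains indispensable.

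Now delete edges until the network is minimal. At least
$$8d(d+1)k(k-1)=t_{d+1}(N)-O(N)$$
edges remain. □

For comparison, suppose only that a generic network has a unique realization in $\mathbb R^d$. Joining its anchors gives a globally rigid graph, so by [7] some set of at most $(d+1)N-\binom{d+2}2$ of its distances already determines the sensors in $\mathbb R^d$. This applies to the networks constructed above. All but $O(N)$ of their distances can be deleted simultaneously without affecting unique realizability, although not one can be deleted without destroying unique localizability.

## 8 Conclusion

We have shown that the number of distances indispensable for an exact SDP relaxation of a generic network can reach the Turán number up to a linear term, and that a linear loss is unavoidable. Consequently, no procedure that only deletes measurements and preserves exactness can guarantee a subquadratic output, even on generic strongly localizable networks.

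Several questions remain. First, we have not determined the coefficient of the linear term in Theorem 3. Secondly, our proof gives no estimate for the size of the open set of positions or for the conditioning of the dual slack matrix, and it would be useful to know how far a well-conditioned network can be sparsified. Thirdly, our graphs were chosen freely. We do not know whether every generic uniquely localizable unit disk network can be thinned to $O(N)$ distances.
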